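\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\par\noindent{\bf Proof:}}{\hfill$\Box$\par\medskip}

\def\M{{\cal M}}
\def\X{{\cal X}}
\def\Y{{\cal Y}}
\def\E{{\bf E}}
\def\PP{{\bf P}}
\def\eps{\varepsilon}

\begin{document}

\title{\Large\sc Self-Optimizing Bayes-Mixture Policies:\\
A Short Proof without Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent collects rewards in an unknown environment $\mu$, whose
responses may depend on the entire past. It knows only that $\mu$ lies
in a countable class $\M$. Hutter's self-optimizing theorem (2002) says
that if some sequence of policies approaches the optimal value in every
member of $\M$, then so does the policy $p^\xi$ that is optimal for a
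Bayes-mixture $\xi$ of $\M$. We prove the theorem in full, both for
average values and, with probability one, for discounted values. The
discounted case follows by summing one linear inequality over the
histories at which $p^\xi$ first falls short by $\eps$. Posterior
weights, likelihood ratios and martingales are not needed, and the only
limit theorem used is bounded convergence. The argument avoids an
incomplete step of the original proof. It also gives an explicit error
bound that holds for all cycles at once.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{secInt}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paragraph{Self-optimizing policies:}
A learning agent should eventually do as well as an agent that was told
the environment. A policy that achieves this throughout a class $\M$ is
called {\em self-optimizing} \cite{KV86}. Such policies exist for some
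classes, for example ergodic Markov decision processes
\cite{KV86,Hut02} and countable classes of value-stable environments
\cite{RH08}, and fail to exist for others. The main result of Hutter
\cite{Hut02} is that the Bayes-optimal policy $p^\xi$ is self-optimizing
whenever any policy is. It has a finite-horizon form (Theorem~4 there),
which concerns a different policy for each lifespan. It also has a
discounted form (Theorem~7 there), which asserts almost sure convergence
for a single policy. The difficulty lies in the second form. See
\cite{Hut05,HQC24} for book treatments of the theory and \cite{KL26} for
a recent discussion of the theorem.

\paragraph{Earlier proofs:}
The proof of the discounted form in \cite{Hut02} bounds the loss of
$p^\xi$ by a quotient. The numerator is a posterior average of the losses
of the comparison policy, and the denominator is the posterior weight of
$\mu$. Martingale convergence keeps the denominator away from zero. The
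numerator is treated by a lemma on averages whose hypotheses need not
hold there. The ways we know of completing this step call for further
martingale arguments (Section~\ref{secComp}).

\paragraph{Main contribution:}
We never form the quotient. Before division, the inequality is linear in
the probabilities of a history, so it can be added up over any set of
mutually exclusive histories. We add it up over the histories at which
the loss of $p^\xi$ first reaches $\eps$, counting from cycle $n$. One
side is then at least a constant times the probability that this ever
happens, and the other side tends to zero with $n$ by hypothesis. This
one summation replaces the analysis of both numerator and denominator.
The finite-horizon form follows from the same inequality at the empty
history. That part is Hutter's argument in condensed form.

\paragraph{Origin of the ideas:}
Lemma~\ref{lemCmp} is the value difference relation of
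\cite[Lemmas 1 and 3]{Hut02} with denominators cleared; we prove it from
the definitions. Splitting an event by its first passage time is the
classical device behind the maximal inequalities of Kolmogorov, Ville
\cite{Vil39} and Doob \cite{Doo53}. For sequences that need not be
martingales, Austin, Edgar and Ionescu Tulcea \cite{AEI74} relate almost
sure convergence to expectations at stopping times, and Chacon and
Sucheston \cite{CS75} give the corresponding maximal inequality. These
are the closest precedents for our method. Bayes risk at a stopping time
is used for lower bounds on estimation in \cite{KG20}, and convergence in
mean is transferred from $\xi$ to $\mu$ at fixed times in \cite{Cat23}.
What we add is the observation that a single first-passage sum, applied
to the loss of $p^\xi$ itself, proves Hutter's theorem. We know of no
earlier proof along these lines. None of the cited results is used in
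our proof.

\paragraph{Contents:}
Section~\ref{secSetup} fixes the model and proves the linear inequality.
Sections~\ref{secAvg} and~\ref{secDisc} prove the theorem for average and
for discounted values. Section~\ref{secComp} compares the proof with the
approach through posterior weights. Section~\ref{secConc} concludes and
shows that countability cannot simply be dropped.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Agents, Values and Bayes-Mixtures}\label{secSetup}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paragraph{Histories, policies and environments:}
The model is that of \cite{Hut02}. Cycle $k$ consists of an action $y_k$
from a finite set $\Y$, followed by a perception $x_k$ from a finite set
$\X$. The perception contains a reward $r_k\in[0,r_{\max}]$. A {\em
history} is a string $h=y_1x_1\ldots y_jx_j$. Its length is $|h|=j$, and
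$h_{<k}$ denotes its first $k-1$ cycles. A {\em policy} $\pi$ specifies
probabilities $\pi(y|h)$ for the next action, and an {\em environment}
$\rho$ specifies probabilities $\rho(x|hy)$ for the next perception. We
write
\[
  \rho(h):=\prod_{i=1}^{|h|}\rho(x_i|h_{<i}y_i),\qquad
  \pi(h):=\prod_{i=1}^{|h|}\pi(y_i|h_{<i}).
\]
If $g$ properly extends $h$, written $g\succ h$, then $\pi(g|h)$ denotes
the product of those factors of $\pi(g)$ that have $i>|h|$. The last
reward in $g$ is $r(g)$.

\begin{definition}[Value and loss]\label{defV}
Let $\gamma_1,\gamma_2,\ldots\ge0$ be summable discounts and
$\Gamma_k:=\sum_{i\ge k}\gamma_i$. Let $|h|=k-1$ and $\Gamma_k>0$. The
{\em value} of $\pi$ in $\rho$ after $h$ is the expectation of
$\Gamma_k^{-1}\sum_{i\ge k}\gamma_ir_i$ when $\pi$ acts from cycle $k$
on, that is,
\begin{equation}\label{eqV}
  V_\rho^\pi(h):=\frac1{\rho(h)}\sum_{g\succ h}
  \frac{\gamma_{|g|}}{\Gamma_k}\,r(g)\,\pi(g|h)\,\rho(g).
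\end{equation}
If $\rho(h)=0$ we put $V_\rho^\pi(h):=0$. The {\em optimal value} and the
{\em loss} of $\pi$ are
\[
  V_\rho^*(h):=\sup_\pi V_\rho^\pi(h),\qquad
  \Delta_\rho^\pi(h):=V_\rho^*(h)-V_\rho^\pi(h)\;\in\;[0,r_{\max}].
\]
\end{definition}

\paragraph{The Bayes-optimal policy:}
Throughout, $\M$ is a finite or countable class of environments with
weights $w_\nu>0$ summing to one, and $\mu$ is an arbitrary member of
$\M$. The {\em mixture} is the environment with
$\xi(h)=\sum_{\nu\in\M}w_\nu\nu(h)$. By $p^\xi$ we mean any policy with
$V_\xi^{p^\xi}=V_\xi^*$; ties may be broken in any way. Its optimality
enters only through the following inequality.

\begin{lemma}[Comparison of losses at one history]\label{lemCmp}
If two policies $p$ and $\pi$ satisfy $V_\xi^p(h)\ge V_\xi^\pi(h)$, then
\begin{equation}\label{eqCmp}
  w_\mu\,\mu(h)\,\Delta_\mu^p(h)\;\le\;
  \sum_{\nu\in\M}w_\nu\,\nu(h)\,\Delta_\nu^\pi(h).
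\end{equation}
\end{lemma}

\begin{proof}
By (\ref{eqV}), $\rho(h)V_\rho^\pi(h)$ is a sum of the numbers $\rho(g)$
with non-negative coefficients that do not depend on $\rho$. This is also
true if $\rho(h)=0$, since then all these $\rho(g)$ vanish. Hence
$\xi(h)V_\xi^\pi(h)=\sum_\nu w_\nu\nu(h)V_\nu^\pi(h)$, and likewise for
$p$. Therefore
\[
  \sum_\nu w_\nu\nu(h)\Delta_\nu^\pi(h)
  -\sum_\nu w_\nu\nu(h)\Delta_\nu^p(h)
  \;=\;\xi(h)\big[V_\xi^p(h)-V_\xi^\pi(h)\big]\;\ge\;0.
\]
The second sum has non-negative terms. Keep only the one with $\nu=\mu$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Convergence of the Average Value}\label{secAvg}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

For a lifespan $m$, let $V_{1m}^{\pi\rho}$ be the expectation of
$r_1+\cdots+r_m$ when $\pi$ acts in $\rho$, and let $V_{1m}^{*\rho}$ be
its maximum over $\pi$. Restricting to deterministic policies does not
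change the maximum, because over $m$ cycles every policy is a mixture of
deterministic ones. Let $p_m^\xi$ be a maximizer for $\rho=\xi$. The
following is Theorem~4 of \cite{Hut02}.

\begin{theorem}[Self-optimization, average value]\label{thAvg}
Let $\tilde p_1,\tilde p_2,\ldots$ be policies, and put
$d_\nu(m):=V_{1m}^{*\nu}-V_{1m}^{\tilde p_m\nu}$.
\begin{itemize}
\item[$i)$] If $d_\nu(m)\le f(m)$ for all $\nu\in\M$, then
  $V_{1m}^{*\mu}-V_{1m}^{p_m^\xi\mu}\le f(m)/w_\mu$.
\item[$ii)$] If $d_\nu(m)/m\to0$ for all $\nu\in\M$, then
  $\big(V_{1m}^{*\mu}-V_{1m}^{p_m^\xi\mu}\big)/m\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $\gamma_i=1$ for $i\le m$ and $\gamma_i=0$ for $i>m$, and let $h$ be
empty. Then $\rho(h)=1$ and $V_\rho^\pi(h)=V_{1m}^{\pi\rho}/m$, so
(\ref{eqCmp}) gives
\[
  0\;\le\;w_\mu\big(V_{1m}^{*\mu}-V_{1m}^{p_m^\xi\mu}\big)
  \;\le\;\sum_\nu w_\nu d_\nu(m).
\]
This proves $(i)$. For $(ii)$, divide by $m$ and apply bounded
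convergence to the sum, using $0\le d_\nu(m)/m\le r_{\max}$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Almost Sure Convergence of the Discounted Value}\label{secDisc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Now fix any summable discounts with $\Gamma_k>0$ for all $k$, so that
values are defined in every cycle. They are evaluated along a random
history whose actions are chosen by an arbitrary policy $\beta$, called
the historic policy in \cite{KL26}. A prescribed action sequence is the
case in which $\beta$ is deterministic and ignores the perceptions. The
choice $\beta=p^\xi$ gives the Bayes agent's own history.

Let $[h]$ be the set of infinite histories that begin with $h$. Let
$\PP_\nu$ be the probability measure with $\PP_\nu[h]=\beta(h)\nu(h)$,
and $\E_\nu$ its expectation. Let $\tilde\pi_1,\tilde\pi_2,\ldots$ be any
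policies. They may be probabilistic and need not be related to each
other. For $|h|=k-1$ put
\[
  G(h):=\Delta_\mu^{p^\xi}(h),\qquad
  D^\nu(h):=\Delta_\nu^{\tilde\pi_k}(h).
\]
We write $G_k$ and $D_k^\nu$ for these functions evaluated at the first
$k-1$ cycles of the random history. Multiplying (\ref{eqCmp}) by
$\beta(h)$ gives, for every $h$,
\begin{equation}\label{eqKey}
  w_\mu\,\PP_\mu[h]\,G(h)\;\le\;\sum_\nu w_\nu\,\PP_\nu[h]\,D^\nu(h).
\end{equation}

\begin{theorem}[Self-optimization, discounted value]\label{thDisc}
For all $n\ge1$ and $\eps>0$,
\begin{equation}\label{eqMax}
  \PP_\mu\big(G_k\ge\eps\mbox{ for some }k\ge n\big)\;\le\;
  \frac1{\eps\,w_\mu}\sum_{\nu\in\M}w_\nu\,
  \E_\nu\Big[\sup_{k\ge n}D_k^\nu\Big].
\end{equation}
In particular, if $D_k^\nu\to0$ with $\PP_\nu$-probability one for every
$\nu\in\M$, then $G_k\to0$ with $\PP_\mu$-probability one.
\end{theorem}

The last sentence is Theorem~7 of \cite{Hut02}, in whose notation
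$D_k^\nu=V_{k\gamma}^{*\nu}-V_{k\gamma}^{\tilde\pi_k\nu}$ and
$G_k=V_{k\gamma}^{*\mu}-V_{k\gamma}^{p^\xi\mu}$. As there, hypothesis and
conclusion refer to the same choice of historic actions. In
(\ref{eqMax}) each $D^\nu$ is integrated against its own measure
$\PP_\nu$, which is the only measure under which the hypothesis says
anything about it.

\medskip
\begin{proof}
Let $B$ be the event in (\ref{eqMax}). Call $h$ {\em bad} if $|h|\ge n-1$
and $G(h)\ge\eps$, and let $S$ be the set of bad histories without a bad
proper prefix. Then $B$ is the disjoint union of the sets $[h]$, $h\in
S$. Summing (\ref{eqKey}) over $S$ gives
\[
  \eps\,w_\mu\PP_\mu(B)
  \le\sum_{h\in S}w_\mu\PP_\mu[h]\,G(h)
  \le\sum_\nu w_\nu\sum_{h\in S}\PP_\nu[h]\,D^\nu(h)
  \le\sum_\nu w_\nu\,\E_\nu\Big[\sup_{k\ge n}D_k^\nu\Big].
\]
The sums may be exchanged because their terms are non-negative. The last
step holds because the sets $[h]$ are disjoint and
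$D^\nu(h)\le\sup_{k\ge n}D_k^\nu$ on $[h]$. This proves (\ref{eqMax}).

Under the hypothesis, $\sup_{k\ge n}D_k^\nu\in[0,r_{\max}]$ tends to zero
$\PP_\nu$-almost surely as $n\to\infty$. By bounded convergence, first
for each $\E_\nu$ and then for the sum over $\nu$, the right side of
(\ref{eqMax}) tends to zero. Thus $\PP_\mu(G_k\ge\eps\mbox{ infinitely
often})=0$. Taking $\eps=1,\frac12,\frac13,\ldots$ finishes the proof.
\end{proof}

The same summation transfers rates of convergence.

\begin{corollary}[Speed of convergence]\label{coRate}
Let $f(k)>0$ and $0<C<\infty$ satisfy
$\sum_\nu w_\nu\E_\nu\big[\sup_k D_k^\nu/f(k)\big]\le C$, and let
$0<\delta<1$. Then, with $\PP_\mu$-probability at least $1-\delta$,
\[
  G_k\;\le\;\frac{C}{\delta\,w_\mu}\,f(k)\qquad\mbox{for all }k.
\]
\end{corollary}

If $D_k^\nu\le c_\nu f(k)$ holds $\PP_\nu$-almost surely with constants
$c_\nu>0$, one may take $C=\sum_\nu w_\nu c_\nu$ whenever this is finite.
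For finite $\M$, a bound of this kind is announced without proof after
Theorem~7 of \cite{Hut02}.

\medskip
\begin{proof}
Inequality (\ref{eqKey}) remains true when $G(h)$ and all $D^\nu(h)$ are
divided by $f(|h|+1)$. The derivation of (\ref{eqMax}) used only
(\ref{eqKey}) and non-negativity, so it applies to the divided
quantities. Take $n=1$ and $\eps=C/(\delta w_\mu)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Comparison with Proofs via Posterior Weights}\label{secComp}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

This section explains what has been saved; the proofs above do not depend
on it. Our comments on Hutter's proof refer to the text of \cite{Hut02}.
We have not checked them against the later books \cite{Hut05,HQC24}.

\paragraph{The two steps of the original argument:}
Let $w_k^\nu:=w_\nu\nu(h_{<k})/\xi(h_{<k})$ be the posterior weights.
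Dividing (\ref{eqCmp}) by $w_\mu\mu(h)$ gives
\[
  G_k\;\le\;\frac1{w_k^\mu}\sum_\nu w_k^\nu D_k^\nu .
\]
One then shows that, $\PP_\mu$-almost surely,
\[
  (a)\quad\inf_k w_k^\mu>0,\qquad\qquad
  (b)\quad\sum_\nu w_k^\nu D_k^\nu\to0 .
\]
In \cite{Hut02}, $(a)$ is obtained by checking that $\xi/\mu$ is a
supermartingale and applying Doob's convergence theorem. For $(b)$ the
text invokes its Lemma~2$(ii)$, which concerns fixed weights and terms
that each tend to zero. But the weights in $(b)$ vary with $k$, and
$D_k^\nu$ is only known to vanish under $\PP_\nu$.

\paragraph{An example with two coins:}
Under $\PP_\mu$, the term $D_k^\nu$ can indeed stay away from zero. In
each cycle let the agent guess an independent coin toss, see the outcome,
and receive reward $1$ for a correct guess and $0$ otherwise. Heads has
probability $\frac23$ under $\mu$ and $\frac13$ under $\nu$. Let
$\tilde\pi_k$ always guess the majority outcome of the first $k-1$
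tosses, say heads in case of a tie. In either environment its loss is $0$
if this is the likelier side and $\frac13$ otherwise. By the strong law
of large numbers the hypothesis of Theorem~\ref{thDisc} holds, while
$D_k^\nu\to\frac13$ almost surely under $\PP_\mu$. So $(b)$ needs an
argument of its own.

\paragraph{Completing the argument with martingales:}
We know two ways to supply one, and claim neither as ours. The first is a
change of measure. Each ratio $\nu/\mu$ converges under $\PP_\mu$, and on
the event that its limit is positive, $\PP_\nu$-null sets are
$\PP_\mu$-null. Hence each product $w_k^\nu D_k^\nu$ tends to zero. An
infinite class requires in addition a bound on the tail of the sum that
is uniform in $k$. (We recall this route, for finite classes, from course
exercises by D.~Quarel; the attribution is from memory.)

The second way is to draw the environment $\theta$ from the prior and to
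recognize the sum in $(b)$ as $\E[D_k^\theta\,|\,h_{<k}]$. This tends to
zero by the theorem of Blackwell and Dubins \cite[Theorem~2]{BD62}, also
called Hunt's lemma, which extends martingale convergence to varying
integrands. One then passes from the mixture to $\mu$ by absolute
continuity.

Both ways come on top of $(a)$. Even if the convergence theorems are
replaced by maximal inequalities, one martingale argument remains for
$(a)$ and another for $(b)$, and each maximal inequality is itself proved
by a first-passage sum. The proof of Theorem~\ref{thDisc} consists of one
such sum and needs neither $(a)$ nor $(b)$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{secConc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paragraph{Summary:}
Bayes-optimality yields one linear inequality at each history. At the
empty history it gives the self-optimizing theorem for average values.
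Summed over the first bad histories it gives the theorem for discounted
values, together with the bound (\ref{eqMax}). The class may be any
countable one, and the weights, discounts, comparison policies and
historic actions are as general as in \cite{Hut02}.

\paragraph{Uncountable classes:}
Countability is a standing assumption of \cite{Hut02}, and the
convergence in Theorem~\ref{thDisc} can fail without it, even for almost
every environment. Let $q_k=1/(k+2)$ and $\gamma_k=2^{-k}$. Index the
environments by $\theta\in\{0,1\}^{\mathbb N}$, with a prior under which
the $\theta_k$ are independent and equal to $1$ with probability $q_k$.
The perception is just a reward in $\{0,1\}$. In cycle $k$ a risky action
pays $1-\theta_k$, and a safe action pays $1$ with probability $1-2q_k$,
independently of everything else.

Always playing safe has loss at most $2q_k\to0$ in every environment.
Under the mixture, $\theta_k$ is independent of the past, so $p^\xi$
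always plays risky. Whenever $\theta_k=1$, playing safe in cycle $k$
alone would raise its value by
$(\gamma_k/\Gamma_k)(1-2q_k)\ge\frac16$. Since $\sum_kq_k=\infty$, the
second Borel--Cantelli lemma shows that this happens infinitely often for
almost every $\theta$. The example says nothing against the extension to
smooth parametric families suggested in \cite{Hut02}.

\paragraph{Outlook:}
The proof of Theorem~\ref{thDisc} sees the agent only through
(\ref{eqKey}), so it applies to any agent that satisfies such an
inequality. For instance, suppose a policy is within $\eta_k$ of the
optimal $\xi$-value in cycle $k$. The proof of Lemma~\ref{lemCmp} then
gives (\ref{eqKey}) with $D^\nu(h)+\eta_k$ in place of $D^\nu(h)$, and
the conclusion $G_k\to0$ survives if $\eta_k\to0$. It would be
interesting to know which computationally limited agents can be analyzed
in this way.

\end{document}
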